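# Non-Blocking Predecessor Search in Poly-Log-Log Amortized Steps at Any Contention, under an Oblivious Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

The step bounds of doubly-logarithmic concurrent search structures, such as the non-blocking interpolation search tree and the SkipTrie, grow at least linearly with contention. We show that under an oblivious scheduler the dependence on contention can be removed, at the price of a fixed power of the double logarithm.

We give a randomized, linearizable ordered set for arbitrary keys from a universe of size $U$. It supports insertion, deletion, lookup, predecessor and successor. Consider any schedule of $L\le U$ steps that is fixed in advance, and suppose that every thread always has a next operation. Then the expected number of operations invoked is at least $L/(\log\log U)^{O(1)}$, whatever the number of threads, their speeds and their crashes. Longer executions are handled by enlarging $U$. The algorithm uses single-word compare-and-swap, fetch-and-add and swap, and an address space of size $U^{O(1)}$.

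## 1 Introduction

The non-blocking interpolation search tree (C-IST) [8] is a concurrent version of the structure of Mehlhorn and Tsakalidis [18]. Prokopec, Brown and Alistarh [23] analyze it for $n$ smoothly distributed keys and an oblivious scheduler. Their expected amortized bound for updates is $O(\gamma(p+\log\log n))$, where $p$ is the number of threads and $\gamma$ bounds the average interval contention. For integer keys, the SkipTrie [21] takes $O(\log\log U+c)$ expected amortized steps, where $c$ is another measure of contention.

In both bounds, a few concurrent threads are enough to outweigh the doubly-logarithmic term. A bound with no contention term is known for binary tries, but it is $O(\log U)$ [11]. This leaves a basic question: *does sub-logarithmic search survive unrestricted concurrency?* We show that it does, for the kind of scheduler assumed in [23].

**Theorem 1 (Main).** *Let $w$ be a power of two. There is a randomized implementation of an ordered set of $w$-bit keys, from read, write, compare-and-swap, fetch-and-add and swap on $O(w)$-bit words, with the following properties.*

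1. *Every execution of at most $2^w$ steps is linearizable.*
2. *Fix any schedule of $L\le 2^w$ steps in advance, and suppose that each thread invokes a new operation whenever it is scheduled with none pending. Then the expected number of operations invoked is $\Omega(L/\log^{26}w)$.*

All invoked operations complete, except at most one per thread. Keys may be chosen adversarially from earlier responses. The implementation is non-blocking in the sense that the bound also covers schedules that stop threads forever at arbitrary points. To our knowledge, this is the first $o(\log U)$ amortized bound for concurrent predecessor search that has no contention term.

The usual way to avoid a linear contention term is to combine operations in a tree and apply them together. Both the combining and the barrier that ends a batch then cost about $\log p$ steps per thread. We avoid these costs with three contributions:

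- We give a van Emde Boas structure that can commit whichever part of a batch happens to be finished. It needs no barrier and no repair (Sections 2.2, 2.3 and 3).
- We show how threads of arbitrary speeds can run such batches together. Most requests enter a batch that ends within a small multiple of the time that their submission took (Section 4.2).
- That delay is too long for a thread that keeps accelerating. We let such threads meet at random and submit each other's operations. An entropy argument shows that no fixed schedule makes too many meetings useless (Sections 4.3 and 4.4).

The result is asymptotic, and we have not optimized the exponent. At low contention the bounds of [21, 23] are better. We do not bound individual operations, do not reclaim memory, and make no progress claim against an adaptive scheduler. Section 5 discusses related work, and Section 6 concludes.

## 2 Non-Blocking Ordered Set

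### 2.1 Model and Parameters

A *step* is one read, write, compare-and-swap (CAS), fetch-and-add (FAA) or swap. Local computation and random choices are not counted. Memory has $2^{O(w)}$ cells, initially null or zero. Arrays are addressed directly, and each thread allocates fresh records in its own region.

A *schedule* is a sequence of thread identifiers, one per step, fixed independently of all random choices. The schedule alone decides when a thread pauses or stops. A thread's next operation may depend on all earlier invocations and responses. An update returns whether it changed the set.

Logarithms are binary. By padding keys, we may assume that $w$ exceeds a sufficiently large absolute constant. Let $\lambda=\log w$, and set

$$R=2\lambda+3,\qquad m=160(\lambda+3),\qquad \eta=4/m,$$

$$B=2R(m+4\lambda+3)+2,\qquad C=mB,\qquad T=1200\,C\lambda(\lambda+3),$$

$$D=(1+2T(\lambda+1))(\lambda+2),\qquad H=\lceil 8\lambda R(m+1)D/\eta^2\rceil .$$

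Thus $C=O(\lambda^3)$, $T=O(\lambda^5)$, $D=O(\lambda^7)$ and $H=O(\lambda^{12})$.

### 2.2 Data Types

**Rounds, batches and jobs.** The variable `Engine` points to an immutable record that names the current *round*. Rounds are numbered from 1. They are grouped into *batches* of $R$ rounds, and batches are grouped in pairs into *jobs*.

A job has some number $K\ge0$ of *slots*. A slot is written once, with a pointer to the descriptor of an operation. In each round there is one *task* per slot. A task may be run many times, partly, or not at all.

Batch $t$ *accepts* a set of keys $A_t$. Starting from $S_0=A_0=\emptyset$, we define $S_t=S_{t-1}\cup A_t$ for odd $t$, and $S_t=S_{t-1}\setminus A_t$ for even $t$.

**Guarded cells.** Tasks write only to guarded cells, which discard late writes. Such a cell points to an *entry* with fields `round`, `new`, `old` and `status`. The value of a decided entry is `new` if its status is `valid`, and `old` if it is `void`. A null pointer stands for a valid entry of round 0 with value null.

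```
procedure settle(c)
  e = READ(c)
  r = READ(Engine).round
  CAS(e.status, undecided, r == e.round ? valid : void)
  return e

procedure put(c, v, r)          // called by a task of round r
  repeat twice
    e = settle(c)
    if e.round >= r or READ(Engine).round != r then return
    CAS(c, e, new Entry(r, v, value(e), undecided))
  settle(c)

procedure get(c, r)             // called by a task of round r
  e = settle(c)
  return e.round == r ? e.old : value(e)
```
*Figure 1. Guarded cells.*

A descriptor holds the kind of an operation, its key, and a guarded cell `note`.

**Boxes.** A *box* is a pair $X=(\pi,h)$. Its *height* $h\le w$ is a power of two. Its *prefix* $\pi$ is a bit string whose length is a multiple of $h$ and is less than $w$.

Boxes form a tree, whose root has the empty prefix and height $w$. If $h\ge2$, then $X$ has the *upper child* $X^\uparrow=(\pi,h/2)$, and a *lower child* $(\pi\alpha,h/2)$ for each string $\alpha$ of length $h/2$.

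A key *passes through* $X$ if it starts with $\pi$. Its *trace* on $X$ is then its prefix of length $|\pi|+h$. We write $S|X$ for the set of traces on $X$ of the keys of $S$. A key has the same trace on $X$ as on the lower child $Y$ that it passes through. Its trace on $X^\uparrow$ is the prefix of $Y$.

**Sketches.** Each box $X=(\pi,h)$ has two guarded cells, `Whole[X]` and `Ends[X]`. The *sketch* of $X$ in batch $t$ is the pair $(t,E)$, where $E$ holds the two smallest and the two largest keys of $S_{t-1}$ that start with $\pi$. If there are fewer than four such keys, $E$ holds all of them.

A sketch belongs in `Whole[X]` if $|E|\le1$, and in `Ends[X]` otherwise. The initial null in `Whole[root]` is read as $(0,\emptyset)$. A sketch describes the set *before* its batch, so it can be written without knowing which keys will be accepted.

### 2.3 Insertion and Deletion

Every batch has its own guarded arrays `Owner`, `Admit`, `Rep`, `Leaf` and `Ok`. The task of an empty slot does nothing. We describe the tasks in batch $t$ of a slot that holds an operation $o$ with key $x$.

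**Round 1: registration.** Stop if $o$ was done in an earlier batch, as defined below. Also stop if $o$ is a deletion and $t$ is odd, or an insertion and $t$ is even. Otherwise find the membership, predecessor and successor of $x$ in $S_{t-1}$.

If $o$ would leave $S_{t-1}$ unchanged, put $t$ and the response in `o.note`. Otherwise put $(t,\textit{conditional})$ in `o.note`, and then put $o$ in `Owner[x]`.

**Round 2: admission.** Stop if `Owner[x]` is null. The engine record of this round contains a uniformly random affine map $f:\{0,1\}^w\to\{0,1\}$ over $\mathbb F_2$. If $t$ is even, continue only if $f(x)=1$ and the successor $y$ of $x$ in $S_{t-1}$, if there is one, has $f(y)=0$.

Let $k(x)$ be the length of the longest prefix that $x$ shares with a key of $S_{t-1}\setminus\{x\}$, or $-1$ if that set is empty. It is determined by the two neighbors of $x$. Put the sketch of every box $(\pi,h)$ that $x$ passes through and that satisfies

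$$|\pi|-h\le k(x)<|\pi|+h. \tag{1}$$

There are at most two such boxes of each height. Finally, set `Admit[x]`. A key for which this cell is set is *admitted*.

**Descent: one round for each $h=w,w/2,\dots,2$.** Every admitted key *reaches* the root. If $x$ reaches a box $X$ of height $h$, put $x$ in `Rep[Y]`, where $Y$ is the lower child that $x$ passes through.

After this round, $x$ reaches $X^\uparrow$ if `Rep[Y]` holds $x$. It reaches $Y$ if `Rep[Y]` holds another key. A task recomputes this path from the `Rep` cells.

**Leaf round.** If $x$ reaches a box of height 1, set `Leaf[σ]`, where $\sigma$ is the trace of $x$ on that box.

Before the remaining rounds, we define a set of traces $I(X)$ for each box. At height 1, it consists of the traces on $X$ whose `Leaf` cells are set. At greater heights, it is the union of the *clusters* of the lower children whose prefixes lie in $I(X^\uparrow)$. Let $\mathrm{rep}(Y)$ be the trace of `Rep[Y]` on $Y$. The cluster of $Y$ is $\{\mathrm{rep}(Y)\}\cup I(Y)$ if `Ok[Y]` is set, and $\{\mathrm{rep}(Y)\}$ otherwise.

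**Ascent: one round for each $h=1,2,\dots,w/2$.** Suppose that $x$ reaches a box $Y$ of height $h$ that is a lower child of $X$. If the prefix of $Y$ lies in $I(X^\uparrow)$, put the minimum and maximum of $\{\mathrm{rep}(Y)\}\cup I(Y)$ in `Ok[Y]`. Both $I(X^\uparrow)$ and $I(Y)$ depend only on cells of earlier rounds.

This makes $R$ rounds. The accepted set is $A_t=I(\text{root})$.

Once batch $t$ has ended, we say that $o$ is *done* in it if the batch left a response in `o.note`, or if it left $(t,\textit{conditional})$ and $x\in A_t$. In the second case the response is true if `Owner[x]` holds $o$, and false otherwise.

Lemmas 4 and 5 give the searches that tasks use. With them, a task takes $O(\lambda^3)$ steps. A task that outlives its round may read inconsistent values. It is abandoned if it cannot continue, or if it would exceed this step budget.

### 2.4 Collaborative Execution

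Threads advance the current job by calling `help`.

```
procedure help()
  e = READ(Engine)              // its job has K slots
  if K > 0 then
    run the task of a uniformly random slot for round e.round
  if FAA(Count[e.round], 1) + 1 >= 2λK then
    CAS(Engine, e, next(e))
```
*Figure 2. Helping the current round.*

The record `next(e)` has the next round number and a fresh random map $f$. If the job of `e` is over, it also describes a new job, chosen as follows.

Slots are kept in *tables*, indexed by a *level* $j\in\{0,\dots,2w\}$ and an *epoch* $k$. The counter `Size[j,k]` gives the number of slots allocated in a table. There is also a counter `Clock`. The level-$j$ epoch of a clock value $\tau$ is $\lfloor\tau/(B2^j)\rfloor$.

A job carries a *stamp* and a bit mask of *due* levels. To create a job, a thread does the following.

1. It reads `Clock` to obtain the stamp $\tau$.
2. It copies the previous job's mask, and marks as due every level at which $\tau$ has a later epoch than the previous stamp.
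3. It removes the highest due level $j$ from the mask. This is the level of the job.
4. It reads the sizes of the tables $(j,k-m),\dots,(j,k)$, where $k$ is the level-$j$ epoch of $\tau$. The slots allocated in them so far are the slots of the job.

If no level is due, the job has no level and no slots. The first job is of this kind, with stamp 0 and an empty mask.

### 2.5 Operations

An operation repeats `stage` until it returns. The stages of a thread are grouped into *cycles* of $T$ consecutive stages, regardless of where its operations begin and end.

```
procedure stage()
  u = FAA(Clock, 1)                     // the ticket of the stage
  ℓ = ⌈log(u - my previous ticket)⌉     // 0 in my first stage
  WRITE(Announce[me], my descriptor)
  for Δ in {1, 2, 4, ..., w}
    μ = Δ * (⌈ℓ/Δ⌉ + 1)
    if μ >= 32Δ then meet(Δ, μ)
  for each q in contacts()
    o = READ(Announce[q])
    for j in {ℓ, ℓ+1, ℓ+2, ℓ+4, ..., ℓ+w}
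      k = ⌊u / (B * 2^j)⌋
      i = FAA(Size[j,k], 1)
      WRITE(Slot[j,k,i], o)             // a level-j deposit
  repeat H times: help()
  if my operation is done then return its response
```
*Figure 3. One stage of an operation.*

For the last line, the thread reads `Engine` and then the settled value of its note. If the note belongs to a batch that has ended, the thread evaluates the definition of *done* on the settled cells of that batch.

**Meetings.** We call the pair $(\Delta,\mu)$ a *class*. Let $J=16\Delta$. For each *scale* $j\in\{\mu-J+1,\dots,\mu\}$, the class has $2^j/J$ meeting cells. In `meet`, a thread picks a uniformly random scale and a uniformly random cell of that scale. A given cell of scale $j$ is therefore picked with probability $2^{-j}$.

The thread swaps a *card* into the cell. The card holds its identifier and the address of a fresh *mailbox*. If the swap returns an earlier card, the thread writes its own identifier in the mailbox of that card. Each mailbox is thus written at most once.

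The list `contacts()` contains the thread itself, the owners of the cards that it received in its current cycle, and the threads that it now finds in its own mailboxes from this cycle. The list is padded with the thread's own identifier to length $1+2T(\lambda+1)$. A full stage therefore makes exactly $D$ deposits.

### 2.6 Summary

We pad every task, conditional branch and subroutine with dummy reads to a fixed length. A stage then takes a fixed number of steps, which is $O(H\lambda^3)=O(\lambda^{15})$.

The accesses to `Clock`, `Size`, `Count` and `Engine` occur at fixed positions in the code. Apart from the maps $f$, what is written to these variables depends only on what was read from them. This gives a property on which the analysis relies.

**Invariant (Fixed timeline).** *The schedule alone determines the tickets, the order of the swaps in each class, the positions of the deposits, the jobs, the start and end of each round, and the calls of `help` that take part in each round, including their order at its counter.*

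## 3 Correctness

**Theorem 2 (Linearizability).** *Every execution of at most $2^w$ steps is linearizable, under any scheduler and for all random choices.*

The bound on the length ensures that counters and addresses fit in a word. Fix an execution, and regard the entries that remain undecided in it as void. The *content* of a guarded cell after round $r$ is the `new` field of its last valid entry of round at most $r$.

**Lemma 3 (Guarded cells).**

1. *A valid entry of round $r$ was installed during round $r$.*
2. *A `get` that runs entirely within its round $r$ returns the content after round $r-1$.*
3. *When a `put` that runs entirely within its round $r$ returns, the cell has a valid entry of round $r$. A cell has at most one entry of each round.*

*Proof.* The installer saw round $r$ before installing the entry. The thread that validated it saw round $r$ afterwards. This proves (1).

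The entries of a cell have increasing rounds, and each is decided before it is replaced. Hence the `old` field of an entry is the `new` field of the last valid entry before it. By (1), all valid entries of rounds below $r$ were installed before round $r$ began. This proves (2).

For (3), an entry of round $r$ that is decided during round $r$ is valid, and it cannot be replaced during that round. So we are finished unless both CAS attempts fail. If the first fails, the entry read in the second iteration was installed during round $r$. Any `put` that replaces this entry before our second CAS passed its test of `Engine` during round $r$. It therefore installs an entry of round $r$, which our last `settle` decides. ∎

A task that installs a valid entry has thus run within its round up to that point. It has read the contents left by the preceding round, and part (3) applies to each of its earlier puts. Other writes of tasks have no effect on contents. In particular, the arrays of a batch never change their contents after the batch ends.

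**Lemma 4 (Accepted keys).** *The set $A_t$ is well defined and consists of admitted keys. Once the rounds that define $I(X)$ have ended, membership, predecessor and successor in $I(X)$ take $O(\lambda)$ steps.*

*Proof.* By induction on height, each element of $I(X)$ is the trace of a key that reaches $X$. A key that reaches $X^\uparrow$ is stored in the `Rep` cell of its lower child. So every cluster in the definition of $I(X)$ exists, and the first claim follows.

We show how to find, in one recursion, whether a string $q$ is in $I(X)$ and which element precedes it. At height 1 we read two cells. Otherwise let $Y$ be the lower child that $q$ passes through. The extremes of any cluster can be read from its `Ok` cell, or from its `Rep` cell if `Ok` is not set.

Suppose that `Ok[Y]` is set and the minimum of its cluster is below $q$. The test made in the ascent guarantees that this cluster is part of $I(X)$. We recurse in $Y$ and compare the result with $\mathrm{rep}(Y)$.

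Otherwise, no element of the cluster of $Y$ other than its minimum can be at most $q$. We recurse in $X^\uparrow$ with the prefix of $Y$. This tells us whether the cluster of $Y$ is part of $I(X)$, and which cluster precedes it. The extremes of these two clusters determine the answer.

Each case makes one recursive call and $O(1)$ other steps. Successors are symmetric. ∎

**Lemma 5 (Representation).** *From the contents of the cells after batch $t$, membership, predecessor and successor in $S_t$ can be found in $O(\lambda^2)$ steps.*

*Proof.* We use induction on $t$. Batch $s$ searches the set only in its first two rounds, and writes sketches only in its second. By Lemma 3 and the induction hypothesis, all valid notes and sketches of batches $s\le t$ are correct.

It follows that $A_s$ is disjoint from $S_{s-1}$ for odd $s$. For even $s$, it is a subset of $S_{s-1}$. In that case it contains no two consecutive keys of $S_{s-1}$, because the larger one would need both $f=0$ and $f=1$.

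Call a sketch *applicable* to $X=(\pi,h)$ if it is stored in `Ends[X]`, in `Whole[X]`, or in the `Whole` cell of an ancestor of $X$. We make two claims.

*An applicable sketch $(s,E)$ determines the extremes of $S_s|X$.* Take the keys starting with $\pi$ in $E\cup A_s$ if $s$ is odd, and in $E\setminus A_s$ if $s$ is even. If the sketch is in a `Whole` cell, these are all the keys of $S_s$ that start with $\pi$. If it is in `Ends[X]`, they include the smallest and the largest such keys, since no two consecutive keys are deleted. By Lemma 4, the extremes are found in $O(\lambda)$ steps.

*If $S_s|X\ne S_{s-1}|X$, then batch $s$ stored an applicable sketch.* A trace that appears belongs to an inserted key $x$ and to no key of $S_{s-1}$. A trace that disappears belonged to a run of consecutive deleted keys, and hence to a single key $x$. In both cases $x$ is admitted and $k(x)<|\pi|+h$.

If $|\pi|\le k(x)$, then $X$ satisfies (1), so its sketch was stored before $x$ was admitted. Otherwise let $Y$ be the highest box, among $X$ and its ancestors, whose prefix is longer than $k(x)$. Either $Y$ is the root and $k(x)=-1$, or $Y$ is a lower child of a box whose prefix has length at most $k(x)$. In both cases $Y$ satisfies (1). No key of $S_{s-1}$ other than $x$ passes through $Y$, so its sketch was stored in `Whole[Y]`. This proves the second claim.

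Sketches are replaced only by newer ones. By the two claims, the newest applicable sketch gives the extremes of $S_t|X$, or shows that this set is empty. Finding and evaluating it takes $O(\lambda)$ steps.

We now run the standard van Emde Boas search, as in Lemma 4. We recurse in the lower child $Y$ if $\min S_t|Y<q$, and in the upper child otherwise. At height 1 the extremes determine the set. The search examines $O(\lambda)$ boxes. ∎

*Proof of Theorem 2.* An operation is done in at most one batch, because later registrations skip it. We linearize it at the end of that batch. This point follows its invocation and precedes its return.

Within batch $t$, we first place the operations whose notes hold responses. These responses are correct for $S_{t-1}$, and the operations leave that set unchanged.

Next we place the owner of each key in $A_t$. Every such key has an owner, and the owner's note was put before the `Owner` cell, so the owner is done. These operations return true and turn $S_{t-1}$ into $S_t$.

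The other operations done in the batch repeat one of these updates. We place them last, and they correctly return false. ∎

## 4 Complexity Analysis

Fix a schedule. Let $N\le2^w$ be the number of stages that it starts, so that $N=\Omega(L/\lambda^{15})$. We identify a stage with its ticket $u\in\{0,\dots,N-1\}$. *Time $u$* is the moment at which this ticket is issued.

Let $u^+$ be the next ticket of the same thread. The *gap* of the stage is $g(u)=u^+-u$, or infinity if there is no next ticket.

### 4.1 Success of a Job

**Lemma 6 (One job).** *Condition on all meeting choices and on the execution up to the start of a job that ends within the schedule. If a slot of the job already holds an operation $o$, then $o$ is done by the end of the job with probability at least $1/8$.*

*Proof.* Consider a batch of the job that handles operations of the kind of $o$. We may assume that $o$ is not done before it.

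A slot is *hit* in a round if it is chosen by one of the first $2\lambda K$ calls of `help` to increment the counter of that round. These calls run their tasks entirely within the round. The schedule determines which calls they are, and they choose their slots after the round begins. Given the past, a fixed slot is therefore missed with probability at most $e^{-2\lambda}$.

We maintain a set of *critical* slots, which initially contains the slot of $o$. After each descent round, for each critical slot whose task put a `Rep` cell, we add the slot whose task supplied the valid entry of that cell. The set at most doubles in each of $\lambda$ rounds, so it never has more than $w$ slots.

As long as all critical slots have been hit, Lemma 3(3) shows that these entries are decided within their round. The critical set is then determined at the start of each round. Hence some critical slot is missed with probability at most $Rwe^{-2\lambda}\le1/8$.

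Suppose that $o$ deletes a present key $x$, and that its slot is hit in round 1. Then the successor of $x$ is computed before the map $f$ of round 2 is published. The map is independent of this successor, and its values are pairwise independent. So the probability that the slot is hit and the admission test then fails is at most $3/4$.

With probability at least $1/8$, neither failure occurs. Then $o$ is registered, and if its note is conditional, its key is admitted. It remains to show that this key is accepted.

Say that a key is critical at a box $X$ if it reaches $X$ and is the key of a critical slot when the descent or leaf round for $X$ begins. We show by induction on height that the trace of such a key $y$ lies in $I(X)$. At height 1, its task sets the `Leaf` cell.

At a greater height, its task puts `Rep[Y]`. The key $y'$ that ends up in this cell is critical at $X^\uparrow$. By induction, the prefix of $Y$ lies in $I(X^\uparrow)$. If $y'=y$, the trace of $y$ is $\mathrm{rep}(Y)$, and we are finished. Otherwise $y$ is critical at $Y$, so its trace lies in $I(Y)$. Its ascent task sets `Ok[Y]`, so the trace lies in $I(X)$.

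At the root, this shows that the key of $o$ is accepted. ∎

### 4.2 Service of Deposits

**Definition (Reliable stage).** A stage $u$ is *reliable* if the following holds for every $j$ with $g(u)\le2^j$ and $u+C2^j<N$. Each level-$j$ deposit of $u$ occupies a slot of a job that starts after time $u^+$ and ends before time $u+C2^j$.

Reliability depends only on the schedule.

**Lemma 7 (Service).** *At most $5\eta N$ stages are unreliable.*

*Proof.* For each unreliable stage $u$, fix a level $j$ at which it fails. Let $z=u+C2^j$, and call $W=[u,z)$ the *window* of $u$. A stage $v\in W$ is *fast* if $g(v)\le2^j$. We call $u$ *starved* if $W$ contains fewer than $\eta|W|=4B2^j$ fast stages, and *blocked* otherwise.

*Starved stages.* Treat even and odd levels separately. Go through the starved stages by decreasing level, and from left to right within a level. Select the window of a stage unless the stage lies in a window already selected. Every starved stage is then a fast stage of a selected window.

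Selected windows of equal length are disjoint. If two selected windows meet, the shorter contains the left endpoint of the longer. Hence the selected windows that contain no left endpoint of a longer one are disjoint, and have total length at most $N$.

Charge every other selected window to a longer one whose left endpoint it contains. A window is charged by at most one window of each smaller length. Lengths differ by powers of 4, so it is charged at most a third of its own length. The total selected length is therefore at most $3N/2$. Over both parities, at most $3\eta N$ stages are starved.

*A weight on tickets.* A level that has been removed from the mask becomes due again only in a later epoch. So at most one level-$j$ job has its stamp in any given epoch, and none has it in epoch 0. There are thus at most $N/(B2^j)$ level-$j$ jobs. Also, each table is used by at most $m+1$ jobs, so all jobs together have at most $(m+1)DN$ slots.

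Call a stage $v$ of finite gap *quiet* if no round ends between times $v$ and $v^+$. Each of its $H$ calls of `help` stays below the threshold $2\lambda K$, since it would otherwise end the round. The number of quiet stages is therefore at most

$$2R\cdot2\lambda\cdot(m+1)DN/H\le\eta^2N/2.$$

Give weight 1 to each quiet stage. Whenever a round of a level-$j'$ job ends, add weight $2^{j'}/w^2$ to the latest ticket issued. At most $w$ levels have jobs, and each contributes at most $2RN/(Bw^2)\le N/w^2$. The total weight is at most $\eta^2N/2+N/w\le\eta^2N$.

*Blocked stages.* We claim that the window of a blocked stage $u$ has weight at least $\eta|W|/2$.

Let $b$ be the first multiple of $B2^j$ greater than $u+2^j$. The first stamp that is at least $b$ makes level $j$ due. From then on, all jobs have level greater than $j$ until a level-$j$ job $\mathcal J$ is chosen.

The table sizes of $\mathcal J$ are read after time $u^+$. If $\mathcal J$ ended before time $z$, its stamp would be at most $u+mB2^j$, and it would include the level-$j$ deposits of $u$. Since $u$ fails at level $j$, no such job ends before time $z$.

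Apart from jobs of level greater than $j+2\lambda$, which we call *far*, the jobs that run between times $b$ and $z$ are therefore:

- at most two jobs with stamps below $b$, because a stamp is read while the preceding job is running;
- possibly the job $\mathcal J$;
- at most $m/2^i+2$ jobs of level $j+i$, for each $i=1,\dots,2\lambda$.

These jobs have at most $2R(m+4\lambda+3)=B-2$ rounds in total.

At least $(3B-2)2^j$ fast stages $v$ satisfy $b\le v$ and $v^+\le z$. The end of one round falls between $v$ and $v^+$ for at most $2^j$ of them. So at least $2B2^j$ of these stages are quiet or contain the end of a round of a far job. Each such round adds weight at least $2^j$ to $W$. Hence $W$ has weight at least $2B2^j=\eta|W|/2$, as claimed.

Finally, repeatedly select the window of the leftmost blocked stage not yet in a selected window. These windows are disjoint and contain all blocked stages. Their total length is at most $(2/\eta)\cdot\eta^2N=2\eta N$. ∎

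### 4.3 Two Kinds of Cycles

A cycle is *complete* if its thread takes the first ticket $z$ of the next cycle. We call $z$ its *deadline*.

A complete cycle of thread $q$ is *covered* if a descriptor announced by $q$ during the cycle is deposited in a slot of a job before that job starts, and the job ends before time $z$. In each covering that we exhibit below, the slot and the job are determined by the schedule and the meeting choices.

Split each cycle into $1200C\lambda$ *groups* of $\lambda+3$ consecutive stages. A complete cycle is *clean* if at least half of its groups consist of reliable stages. The next lemma says that a clean cycle either covers itself or accelerates sharply, at a rate that one of its meetings matches.

**Lemma 8 (Dichotomy).** *Consider a clean cycle with deadline $z$. Either it is covered by a deposit of its own, for all random choices, or it makes a swap in a class $(\Delta,\mu)$ with $\Delta>\lambda$ for which the following hold, where $\rho=2^{\mu-31\Delta}$.*

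1. *The swap occurs after time $z-2^\mu$.*
2. *The swap and the mailbox write that follows it, if any, occur before time $z-2^{\mu-3\Delta}$.*
3. *A later reliable stage $v$ of the cycle has $z-\rho<v<z$, and deposits at a level $j$ with $g(v)\le2^j$ and $C2^j\le\rho$.*

*Proof.* Let the tickets of the cycle be $u_0,\dots,u_{T-1}$, and let $u_T=z$. Write $g_i=u_{i+1}-u_i$, $\ell_i=\lceil\log g_i\rceil$ and $d_i=z-u_i$.

Call stage $i$ *steep* if $g_i>d_i/(8C)$. Call it *sufficient* if it deposits at a level $j$ with $\ell_i\le j$ and $C2^j\le d_i$. A reliable sufficient stage covers the cycle. Assume from now on that there is none.

We first show that any $\lambda+2$ consecutive stages include a steep or a sufficient one. Let $\theta_i=\lfloor\log(d_i/C)\rfloor-\ell_i$. Then $\theta_i\le w$, and $\theta_i\ge0$ if stage $i$ is not steep.

Suppose that stages $i-1$ and $i$ are not steep, and that stage $i$ is not sufficient. We have $C2^{\ell_{i-1}}\le d_{i-1}/4\le d_i$. Stage $i$ deposits at level $\ell_{i-1}$, so the difference $e=\ell_i-\ell_{i-1}$ must be positive. It also deposits at some level in $[\ell_i,\ell_i+e-1]$, because $[e,2e-1]$ contains a power of two. Hence $e-1>\theta_i$, and

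$$\theta_{i-1}\ge\theta_i+e\ge2\theta_i+2.$$

This cannot hold for $\lambda+1$ consecutive values of $i$.

Each reliable group thus has a steep stage among its first $\lambda+2$ stages. We obtain at least $600C\lambda$ steep stages $s_1<s_2<\cdots$, any two at distance at least 2, and each followed by a reliable stage of the cycle. Let $s^*$ be the last of them, and define the non-increasing function $a(i)=\log(d_i/d_{s^*})\le w$.

A steep stage decreases $\log d_i$ by at least $1/(8C)$. Therefore $a(s_{64\lambda+1})\ge64\lambda$. Since $w(63/64)^{64\lambda}<1$, some $s\in\{s_1,\dots,s_{64\lambda}\}$ satisfies

$$a(s+2)\ge\tfrac{63}{64}\,a(s).$$

Let $\Delta$ be the power of two with $32\Delta\le a(s)<64\Delta$. Then $\Delta>\lambda\ge\log(8C)$. For this $\Delta$, stage $s+1$ computes $\mu=\Delta(\lceil\ell_s/\Delta\rceil+1)$. Since $s$ is steep,

$$32\Delta\le\log d_s\le\mu\le\log d_s+2\Delta.$$

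So stage $s+1$ makes a swap in the class $(\Delta,\mu)$, and (1) holds. Property (2) follows from $\log d_{s+2}\ge\log d_s-a(s)/64>\mu-3\Delta$.

For (3), take $v=u_{s^*+1}$. We have $d_{s^*}\le2^{\mu-32\Delta}\le\rho/w$, so $v>z-\rho$. Since $s^*$ is steep, $g(v)\le d_{s^*}<8Cg_{s^*}$. Let $j=\ell_{s^*}+e$, where $e$ is a power of two with $\log(8C)\le e<2\log(8C)$. Stage $v$ deposits at level $j$, and $g(v)\le2^j$. Finally, $C2^j\le128C^3d_{s^*}\le\rho$. ∎

Call a clean cycle *accelerating* if it has no reliable sufficient stage. For each accelerating cycle, we *designate* the swap given by Lemma 8. These notions depend only on the schedule.

### 4.4 Useful Meetings

A meeting is asymmetric. The later thread learns of the earlier one at once, while the earlier thread learns of the later one only after a further step. A schedule could try to exploit this by always delaying the later thread. We show that it cannot do so at most scales simultaneously.

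**Lemma 9 (Meetings).** *If at least $N/(4T)$ cycles are accelerating, then the expected number of covered cycles is $\Omega(N/(\lambda T^2))$.*

*Proof.* For a class $\kappa$, let $n_\kappa$ be its number of swaps and $M_\kappa$ its number of designated swaps. We have $n_\kappa\le N$ and $\sum_\kappa n_\kappa\le(\lambda+1)N$.

There are at most $3w$ classes. After we discard those with $M_\kappa<N/w^2$, the rest still satisfy $\sum_\kappa M_\kappa\ge N/(8T)$. Fix a remaining class $\kappa=(\Delta,\mu)$, and let $J=16\Delta$, $\rho=2^{\mu-31\Delta}$ and $\delta=2^{\mu-4\Delta}$.

Give the swaps of the class the *positions* $0,\dots,n_\kappa-1$ in order of execution. We identify a designated swap $x$ with its cycle, and write $z_x$ for its deadline. Its *label* is $\lfloor z_x/\delta\rfloor$. Deadlines are distinct, so at most $\delta$ designated swaps share a label.

*Useful pairs.* Let $x$ and $y$ be designated swaps, with $x$ before $y$. The pair is *useful* if the label of $y$ is at most that of $x$, and $|z_x-z_y|>\rho$. It *meets* if $y$ receives the card of $x$. When a useful pair meets, one of its two cycles is covered:

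- If $z_y<z_x-\rho$, the stage of $y$ given by Lemma 8(3) deposits an operation announced during cycle $x$. By reliability, a job containing this deposit ends before time $z_y+\rho<z_x$.
- If $z_y>z_x+\rho$, the labels are equal, so $z_y<z_x+\delta$. By Lemma 8(2), $y$ writes the mailbox of $x$ before time $z_y-2^{\mu-3\Delta}<z_x-\rho$. The stage of $x$ given by Lemma 8(3) then deposits an operation announced during cycle $y$. A job containing this deposit ends before time $z_x+\rho<z_y$.

Each designated swap belongs to at most two pairs that meet. It is therefore enough to bound from below the expected number of useful pairs that meet.

*Entropy across scales.* Choose a designated swap of the class uniformly at random. Let $Z$ be its position and $\Lambda$ its label, and let $\mathbb H$ denote entropy. Lemma 8(2) gives $\delta\le N$, so there are at most $2N/\delta$ labels. Thus

$$\mathbb H(Z\mid\Lambda)=\log M_\kappa-\mathbb H(\Lambda)\ge\mu-4\Delta-2\lambda-1.$$

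By Lemma 8(1), the designated swaps with label $a$ occur between times $a\delta-2^\mu$ and $(a+1)\delta$. Let $\nu_a$ be the number of all swaps of the class in this period. A swap lies in at most $2^{4\Delta+1}$ such periods, and $\Pr[\Lambda=a]\le\delta/M_\kappa$. Hence

$$\mathbb E[\nu_\Lambda]\le\frac{\delta}{M_\kappa}\,2^{4\Delta+1}N\le2^{\mu+1}w^2.$$

Given $\Lambda=a$, the variable $\lfloor Z/2^\mu\rfloor$ takes at most $\nu_a/2^\mu+2$ values. By Jensen's inequality, its entropy given $\Lambda$ is at most $2\lambda+2$. The lowest $\mu-J$ bits of $Z$ have entropy at most $\mu-J$. The chain rule and $\Delta\ge\lambda+1$ now give

$$\sum_{j=\mu-J+1}^{\mu}\mathbb H\big(\lfloor Z/2^{j-1}\rfloor\;\big|\;\lfloor Z/2^{j}\rfloor,\Lambda\big)\ge12\Delta-4\lambda-3\ge J/2. \tag{2}$$

*Counting pairs.* A *block* is an aligned interval $Q$ of $2^j$ positions, where $j$ is a scale of the class. Let $\alpha_a$ and $\beta_a$ count the designated swaps with label $a$ in its left and right halves. Define $s_Q=\sum_a\min(\alpha_a,\beta_a)$.

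The entropy of a bit with bias $q$ is at most $2\sqrt{\min(q,1-q)}$. Averaging (2) over the scales and applying Jensen's inequality, we get

$$\frac12\le2\sqrt{\frac{\sum_Qs_Q}{JM_\kappa}},\qquad\text{so}\qquad\sum_Qs_Q\ge\frac{JM_\kappa}{16}.$$

Consider the designated pairs with $x$ in the left half of $Q$, $y$ in its right half, and the label of $y$ at most that of $x$. Their number is

$$\sum_{a\ge a'}\alpha_a\beta_{a'}\ge s_Q^2/2.$$

No pair is counted in two blocks. Such a pair meets if $x$ picks scale $j$, $y$ picks the same cell as $x$, and no swap between them picks that cell. This has probability at least

$$\frac1J\,2^{-j}\,(1-2^{-j})^{2^j}\ge\frac1{4J|Q|}.$$

If $s_Q>0$, then at least half of the positions of $Q$ are in use. The blocks with $s_Q>0$ therefore have total size at most $2Jn_\kappa$. By the Cauchy–Schwarz inequality, the probability bounds above sum to at least

$$\frac1{8J}\sum_Q\frac{s_Q^2}{|Q|}\ge\frac1{8J}\cdot\frac{(JM_\kappa/16)^2}{2Jn_\kappa}=\frac{M_\kappa^2}{4096\,n_\kappa}.$$

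We must remove the pairs with $|z_x-z_y|\le\rho$. There are at most $2\rho M_\kappa$ of them, and each contributed at most $2^{-(\mu-J)}$. The loss is at most $2M_\kappa2^{-15\Delta}\le2M_\kappa/w^{15}$.

Finally, we sum over the remaining classes and apply Cauchy–Schwarz again. The expected number of useful pairs that meet is at least

$$\frac{(N/(8T))^2}{4096(\lambda+1)N}-\frac{2N}{w^{15}}=\Omega\!\left(\frac N{\lambda T^2}\right).\qquad∎$$

### 4.5 The Amortized Bound

*Proof of Theorem 1.* Part 1 is Theorem 2. For part 2, let $p$ be the number of threads that appear in the schedule. Each invokes an operation. If $p\ge N/(8T)$, this already proves the bound.

Otherwise there are at least $N/T-p\ge7N/(8T)$ complete cycles. A complete cycle that is not clean contains more than $T/(2(\lambda+3))$ unreliable stages. By Lemma 7, there are at most $10\eta(\lambda+3)N/T=N/(4T)$ such cycles. So at least $N/(2T)$ cycles are clean.

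By Lemma 8, either at least $N/(4T)$ cycles cover themselves, or at least $N/(4T)$ are accelerating. In both cases, using Lemma 9 in the second, the expected number of covered cycles is $\Omega(N/(\lambda T^2))$.

The coverings that we have counted are determined by the schedule and the meeting choices. Given these choices, Lemma 6 applies to each of them. With probability at least $1/8$, an operation announced during the covered cycle is done by its deadline.

Such an operation returns no later than the end of its thread's next stage. It is therefore counted for at most two cycles. The expected number of operations invoked is

$$\Omega\!\left(\frac N{\lambda T^2}\right)=\Omega\!\left(\frac{N}{\lambda^{11}}\right)=\Omega\!\left(\frac L{\lambda^{26}}\right).\qquad∎$$

## 5 Related Work

The closest structures are the C-IST [8, 23] and the SkipTrie [21], whose bounds appear in Section 1. Ko's lock-free trie [16] has an amortized bound that is logarithmic in $U$ and quadratic in the contention. The search tree of Ellen, Fatourou, Helga and Ruppert [9] has an additive contention term. The trie of Fatourou and Ruppert [11] takes $O(\log U)$ steps. It is deterministic and wait-free, so its progress guarantee is stronger than ours. Aksenov, Kokorin and Martsenyuk [2] process batches on an interpolation search tree in a parallel model where the batch is given as input.

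Attiya and Fouren [3] prove an amortized lower bound of $\Omega(\min(c,\log\log p))$ for CAS-based implementations of several objects, including search trees, where $c$ is the point contention. Naderibeni and Ruppert [20] point out that this leaves room for bounds sublinear in $p$, and give a polylogarithmic queue. Bender et al. [6] study delays caused by memory contention, which step complexity does not count.

Several of our components adapt known ideas. Boxes are the recursion of van Emde Boas [10], and sending one representative of each cluster to the upper box follows parallel integer sorting [7]. Deleting a random set of non-adjacent keys is the random-mate technique [19]. Guarded cells are a variant of restricted double-compare single-swap [13] and of GCAS [22], in which the guard only increases.

Applying concurrent operations in batches underlies flat combining [14] and implicit batching [1]. Random choice of tasks, with rounds paced by the work performed, comes from asynchronous PRAM simulation [4, 17]. Those simulations aim to complete every task, whereas our batches are built to leave some undone. Slots allocated by fetch-and-add appear in the queue of Herlihy and Wing [15], and random pairwise meetings appear in combining funnels [24]. Ben-David and Blelloch [5] use fixed delays to keep timing independent of random choices. The argument behind (2) is related to the local repetition lemma of Feige, Koren and Tennenholtz [12].

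## 6 Conclusion

Under an oblivious scheduler, with threads that always have a next operation, a linearizable ordered set of $w$-bit keys needs only $(\log w)^{O(1)}$ amortized steps per operation over executions of up to $2^w$ steps. The bound needs no assumption on the key distribution or on the contention.

We do not know whether the exponent can be reduced to 1. We also leave open whether the same bound holds in linear space, or when threads may stop depending on the responses that they receive.
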